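# Incorporating External Risk Scores with the Penalized Cox Model under Gaussian Designs: A Sharp Ceiling on Risk Discrimination

Claude

*Autonomous unpublished manuscript*

**Summary.** The CoxKL-LASSO method of Wang et al. (2023) combines internal time-to-event data with an external risk score through partial-likelihood-based Kullback–Leibler (KL) information. We determine how much discrimination it can deliver with $n$ subjects and $p$ independent Gaussian covariates, when $p/n\to\infty$ and $\log p=o(n)$. Its squared correlation with the true risk score is asymptotically at most the share of that score's variance carried by the $n/\{2\log(p/n)\}$ largest effects. The bound holds simultaneously for all external scores, tuning parameters, differentiable losses and symmetric convex penalties. CoxKL-LASSO attains it with a truncated version of the true model as the external score. When the number of nonzero effects exceeds this capacity by a constant factor, we also find the best accuracy available from the untruncated true model, for subexponential tuning grids and apart from one boundary case. It is strictly smaller. Finally, we give an example, with a low event rate and $\log p\asymp n^{2/3}$, in which no method can asymptotically beat chance using either source alone, yet suitably tuned CoxKL-LASSO comes arbitrarily close to the concordance of the true model.

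**Key words:** Concordance index; Convex penalty; Data integration; Kullback–Leibler information; Polygenic hazard score.

## 1. Introduction

Polygenic hazard scores (PHS) rank individuals by their genetic risk of early disease onset. Most are trained in cohorts of European ancestry and lose accuracy elsewhere, while cohorts of other ancestries are often too small to train a new score. Wang et al. (2023) addressed this problem with CoxKL, which adds to the Cox loss a KL discrepancy between the external and fitted scores within each risk set. With an $L_1$ penalty it becomes CoxKL-LASSO, a survival counterpart of the prior LASSO (Jiang, He and Zhang, 2016).

Two questions arise from their prostate cancer analysis. The internal LASSO had a C-index of 0.49 and the external score had 0.54, but the integrated model reached 0.68. First, how far could a better external score, loss or penalty raise the result? Second, can two sources that are each near chance really produce a useful score? The theory in Wang et al. (2023) concerns mean squared error in fixed dimension and does not answer either question.

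Recent work develops other ways to transfer survival predictions (Jeon et al., 2026; Wang, Zhang, Yang and Li, 2026) and limits on inference with heterogeneous sources (Meng and Li, 2026). The closest results to ours concern sparse linear regression. Donoho and Tanner (2009) identified $n/\{2\log(p/n)\}$ as the sparsity threshold for exact noiseless $L_1$ recovery; see also Wainwright (2009). For $n$ proportional to $p$, Wang, Yang, Bu and Su (2020) characterized the attainable power of the LASSO. In the same regime, Celentano and Montanari (2022) bounded the accuracy of least squares with symmetric convex penalties, and Tan, Yang and Rush (2026) studied such limits for rotationally invariant designs.

These results assume a regression model for the response. An external score, however, can move the working response of CoxKL in a direction chosen with full knowledge of the truth. A bound on what integration can achieve must allow for this.

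Our contributions, all for independent Gaussian covariates with $p\gg n$ and $\log p=o(n)$, are as follows.

1. We obtain the exact ceiling over all external information, differentiable losses and symmetric convex penalties, with no sparsity assumption (Theorem 1).
2. For sparse effects that exceed the capacity by a constant factor, we compute the best accuracy available when the external score is the true model. This result allows any subexponential tuning grid and excludes one boundary case. The accuracy falls strictly below the ceiling (Theorem 2). Ildiz et al. (2025) showed a related phenomenon for ridgeless regression, where a modified teacher can outperform the true one.
3. In an ultra-high-dimensional example with a low event rate, we show that CoxKL-LASSO can turn two chance-level sources into a nearly optimal score (Theorem 3).

Section 2 gives the model. Section 3 establishes the ceiling, and Section 4 presents the example. Section 5 relates the results to the prostate cancer study, and Section 6 discusses their scope. Proofs are in the Supporting Information.

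## 2. Notation and Model Setup

### 2.1 Internal Cox model and risk discrimination

Subject $i$ has covariates $Z_i\in\mathbb R^p$, event time $T_i$ and censoring time $C_i$. We observe $n$ independent triples $(X_i,\delta_i,Z_i)$, with $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. The hazard is $\lambda_0(t)\exp(Z_i^\top\beta_0)$. The $n\times p$ design matrix is $Z$, with columns $z_1,\dots,z_p$, and $\|\cdot\|$ is the Euclidean norm. Put
$$\tau=\sqrt{2\log(p/n)},\qquad k_n=n/\tau^2 .$$
We call $k_n$ the capacity, and assume the following throughout.

- **(C1)** $Z_i\sim N(0,I_p)$ and $\beta_0=\sigma_0\theta$, where $\|\theta\|=1$ and $\sigma_0>0$ is fixed.
- **(C2)** The baseline hazard and censoring law are fixed, $C_i$ is independent of $(T_i,Z_i)$, and $C_i\ge t_0$ for some $t_0$ with $\int_0^{t_0}\lambda_0>0$.
- **(C3)** $p/n\to\infty$ and $k_n\to\infty$.

The correlation between a score $Z_i^\top\beta$ and the true score in a new subject is
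$$\rho(\beta)=\langle\beta,\theta\rangle/\|\beta\|,\qquad \rho(0)=0 .$$
The population C-index is $P(Z_1^\top\beta>Z_2^\top\beta\mid\delta_1=1,X_1<X_2)$, with tied scores counted as one half.

**Proposition 1.** *Under (C1)–(C2), the C-index equals $c\{\rho(\beta)\}$, where $c$ is continuous, strictly increasing and free of $n$ and $p$, and $c(0)=1/2$.*

Each statement about $\rho$ below is therefore a statement about the C-index.

### 2.2 External risk scores and penalized integration

Let $r\in\mathbb R^n$ contain the external scores of the internal subjects. For the risk set $R_i=\{l:X_l\ge X_i\}$ and $f\in\mathbb R^n$, put $w_{il}(f)=e^{f_l}/\sum_{l'\in R_i}e^{f_{l'}}$. The log-partial likelihood and the KL information of Wang et al. (2023) are
$$\ell(f)=\sum_{i:\delta_i=1}\log w_{ii}(f),\qquad D(r\|f)=\sum_{i:\delta_i=1}\sum_{l\in R_i}w_{il}(r)\log\frac{w_{il}(r)}{w_{il}(f)} .$$
The loss $L_\eta(f)=-\ell(f)+\eta D(r\|f)$ is smooth, convex and nonnegative. For $\eta\ge0$ and $\lambda>0$, CoxKL-LASSO is
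$$\hat\beta(\eta,\lambda)\in\arg\min_\beta\ L_\eta(Z\beta)+\lambda\|\beta\|_1. \tag{1}$$
Our statements hold for every choice of minimizer.

We also consider the much larger class
$$\hat\beta\in\arg\min_\beta\ L(Z\beta)+\Omega(\beta). \tag{2}$$
Here $L:\mathbb R^n\to\mathbb R$ is any differentiable function and $\Omega$ is a *symmetric convex penalty*. By this we mean that $\Omega$ is finite, convex, invariant under permutations and sign changes of the coordinates, and uniquely minimized at zero.

Class (2) allows multiple external scores, other divergences and time-dependent weights. It includes the ridge, elastic net and sorted-$L_1$ penalties.

## 3. Theoretical Properties

### 3.1 Preliminary lemmas

For a set $S$ of coordinates, write $N=S^c$. Let $\mathbf 1$ be the vector of ones.

**Lemma 1.** *Fix $\varepsilon\in(0,1)$ and a deterministic set $S$ with $|S|\le p/2$. With probability tending to one, both of the following hold.*

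*(i) For every unit $u\in\mathbb R^n$, at least $n\tau$ indices $j\in N$ satisfy $u^\top z_j\ge(1-\varepsilon)\tau$.*

*(ii) Every $y\in\mathbb R^n$ equals $Z_N\gamma$ for some $\gamma$ with $\|\gamma\|_1\le\|y\|/\{(1-\varepsilon)\tau\}$.*

**Lemma 2.** *Fix $\varepsilon\in(0,1)$ and a deterministic set $S$ with $|S|=o(n)$. With probability tending to one, every $w$ with $Zw\in\operatorname{span}(\mathbf 1)$ satisfies $\|w_N\|_1\ge(1-\varepsilon)\sqrt{k_n}\,\|w\|$.*

These two lemmas are versions of known geometric facts. Lemma 1(ii) is the quotient property of Gaussian matrices (Gluskin, 1989; Wojtaszczyk, 2010). Lemma 2 is a Gaussian-width calculation of the kind in Chandrasekaran et al. (2012). We include proofs because the exact constants matter.

**Lemma 3.** *Let $r=Z\tilde\beta$, and let $\mathcal B$ be the set of minimizers of $\|\beta\|_1$ subject to $Z(\beta-\tilde\beta)\in\operatorname{span}(\mathbf 1)$. For any numbers $e_n>0$ there are deterministic $\eta_n$ such that, with probability tending to one, $\hat\beta(\eta_n,\sqrt{\eta_n})$ lies within distance $e_n$ of $\mathcal B$.*

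### 3.2 The ceiling

Order the squared effects as $\theta_{(1)}^2\ge\theta_{(2)}^2\ge\cdots$, and define
$$\mathcal E_n=\sum_{j\le k_n}\theta_{(j)}^2 .$$

**Theorem 1.** *Assume (C1)–(C3).*

*(a) For each $\varepsilon>0$, with probability tending to one, every solution of (2) satisfies*
$$\rho(\hat\beta)^2\le\mathcal E_n+\varepsilon ,$$
*simultaneously for all differentiable $L$ and all symmetric convex penalties $\Omega$.*

*(b) There are deterministic $\varepsilon_n\to0$ and $(\eta_n,\lambda_n)$ with the following property. Let $\tilde\beta$ retain the $\lfloor(1-\varepsilon_n)k_n\rfloor$ coefficients of $\beta_0$ that are largest in absolute value, and set the others to zero. Then CoxKL-LASSO with $r=Z\tilde\beta$ satisfies $\rho(\hat\beta)=\sqrt{\mathcal E_n}+o_P(1)$.*

Thus the best C-index in class (2) is $c(\sqrt{\mathcal E_n})+o_P(1)$. Because part (a) is simultaneous, the external score, loss, penalty and tuning may all be chosen with knowledge of both the data and $\beta_0$.

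With $s\ge k_n$ effects of equal size, the ceiling on $\rho^2$ is asymptotically $k_n/s$. If $\mathcal E_n\to0$, every method in the class has a C-index tending to $1/2$, however accurate the external model is.

*Remark 1:* A LASSO fit may contain about $n$ variables, and $n/k_n\to\infty$. The bound is therefore much stronger than a count of selected variables would give. Also, $k_n$ depends on the number of subjects and not on the fixed event rate, because the KL term uses the scores of censored subjects as well.

### 3.3 The true model as an external score

The external score in Theorem 1(b) is deliberately different from the true model. To measure what truncation gains, we add a condition.

- **(C4)** The support $S$ of $\theta$ has size $s$, with $k_n/s\to\kappa\in(0,1)$. The empirical distribution of $\sqrt s\,|\theta_j|$, $j\in S$, converges weakly to the law of a variable $U>0$ with $EU^2=1$.

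The function $t\mapsto E\min(U^2/t^2,1)$ decreases continuously from 1 to 0, and strictly wherever it is below 1. Let $t_\kappa$ be the unique point at which it equals $\kappa$. With $Q_U$ the quantile function of $U$ and $0/0=0$, define
$$R^2_{\max}=\int_{1-\kappa}^1Q_U(x)^2\,dx=\lim_n\mathcal E_n,\qquad R^2_{\rm true}=\frac{[E\{U(U-t_\kappa)_+\}]^2}{E(U-t_\kappa)_+^2}.$$

**Theorem 2.** *Assume (C1)–(C4) and $t_\kappa\ne\operatorname{ess\,sup}U$.*

*(a) Let $r$ be any function of $Z\beta_0$ and of noise independent of the internal data. For every deterministic tuning grid $\mathcal T_n$ with $\log|\mathcal T_n|=o(n)$,*
$$\max_{(\eta,\lambda)\in\mathcal T_n}\rho\{\hat\beta(\eta,\lambda)\}^2\le R^2_{\rm true}+o_P(1).$$

*(b) For $r=Z\beta_0$, some deterministic tuning sequence gives $\rho(\hat\beta)\to(R^2_{\rm true})^{1/2}$ in probability.*

*(c) $R^2_{\rm true}<R^2_{\max}$.*

For normally distributed effects and $\kappa=1/4$, we have $t_\kappa\approx1.90$, $R^2_{\rm true}\approx0.21$ and $R^2_{\max}\approx0.72$. Deleting the smaller three quarters of the effects from a perfect external model thus more than triples the best attainable $\rho^2$.

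Part (a) covers every data-driven choice from the grid, including cross-validation. It also shows that recalibrating the true score cannot replace truncation.

## 4. Integration of Two Chance-Level Sources

We now show that the discrimination of the two sources, taken separately, does not limit the discrimination of their combination.

Let $\lambda_0\equiv1$ and $C_i\equiv t_0$. Fix a rational $q\in(0,1/2]$ and positive constants satisfying
$$2t_0e^{3\sigma_0^2/2}\,\frac{1-q}{q}\ <\ \frac1\kappa\ <\ \Big(1-\frac{t_0e^{\sigma_0^2/2}}2\Big)\frac{\sigma_1^2}{e^{\sigma_1^2}-1}. \tag{3}$$
For any $q$, $\sigma_0$ and $\sigma_1$, such a $\kappa$ exists once $t_0$ is small enough. Here $\kappa>1$, and (C4) is not assumed. Take $s\sim n^{1/3}$ with $qs$ an integer, and choose $p$ so that $k_n/s\to\kappa$.

Draw a uniformly random set $A$ of $s$ covariates and a uniformly random subset $B\subset A$ of size $qs$. Let $\zeta$ have independent random signs on $A$ and zeros elsewhere. Define
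$$\tilde\beta=\frac{\sigma_1\zeta}{\sqrt s},\qquad \theta_j=\zeta_j\,\frac{I(j\in B)-q}{\sqrt{sq(1-q)}},\qquad r=Z\tilde\beta .$$
The two populations share their causal variants, but the directions of effect agree only on $B$. Since $\|\theta\|=1$ and $\langle\theta,\tilde\beta\rangle=0$, the external score is independent of the internal outcome.

Let $\lambda_{\max}$ be the smallest $\lambda$ at which zero solves (1).

**Theorem 3.** *In this model the following hold, with expectations including the draw of $(A,B,\zeta)$.*

*(a) Every estimator based only on $\tilde\beta$ has $E\rho^2\le1/(s-1)$.*

*(b) The supremum of $E\rho^2$ over estimators based only on the internal data tends to zero.*

*(c) For every sufficiently large fixed $\eta$, CoxKL-LASSO with $\lambda=(1-n^{-1/4})\lambda_{\max}$ satisfies $\rho(\hat\beta)\to\sqrt{1-q}$ in probability.*

The external score lifts the variants in $A$ above the noise from the other $p-s$ covariates. The internal outcomes are too weak to search all $p$ covariates, but they are strong enough to separate $B$ from $A\setminus B$.

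For $q=1/2$, $\sigma_0=1$ and $\sigma_1=0.2$, condition (3) can be met for every $t_0\le0.1$. At $t_0=0.1$ the event rate lies between 12% and 17%. The C-index rises from $1/2$ for each source to $c(2^{-1/2})$ after integration, and this value tends to $\Phi(1/2)\approx0.69$ as $t_0\to0$. Taking $q$ small, and then $t_0$ small, brings the C-index arbitrarily close to that of the true model.

## 5. Application: The Prostate Cancer Polygenic Hazard Score

The study of Wang et al. (2023) had about 777 training subjects and 161,861 pruned variants, which gives $k_n\approx73$. This is only a rough guide, since genotypes are not Gaussian and that analysis screened variants before fitting.

Its external score had 46 variants, which is below this capacity. Theorems 1 and 2 suggest that a score spread over hundreds of variants would transfer much less completely through (1) in a cohort of that size.

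Theorem 3 shows that a gain as large as the reported one is mathematically possible from two chance-level sources. It does not show that this mechanism operated in those data.

## 6. Discussion

Under independent Gaussian designs, the limit of integration with a symmetric convex penalty is the variance carried by the $k_n$ largest effects. CoxKL-LASSO reaches that limit with a suitable external score, so other losses or symmetric convex penalties cannot raise it. The accuracy of an external score is also a poor guide to its value for integration. The true model can be strictly suboptimal, and a score independent of the outcome can be nearly optimal.

The ceiling is not a bound on all estimators. It does not cover penalties centered at the external coefficients, variant-specific penalty weights, nonconvex penalties, or predictors that retain the external score as an offset. Our results give a reason to prefer such methods for highly polygenic scores.

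We have not treated discrete genotypes or linkage disequilibrium. In Theorem 3 the fitted coefficients are small, so the result concerns ranking and not calibration. We do not claim that cross-validated partial likelihood selects the tuning used there.

## Supporting Information

Write $\operatorname{soft}(x,t)=\operatorname{sign}(x)(|x|-t)_+$, applied coordinatewise. We use four standard facts.

**(F1)** A $K$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $x$ with probability at most $2e^{-x^2/(2K^2)}$.

**(F2)** Let $G$ be an $m\times p$ standard Gaussian matrix, and let $g_d\sim N(0,I_d)$. For a closed subset $T$ of the unit sphere and a fixed matrix $M$,
$$E\min_{w\in T}\|Gw\|\ge E\|g_m\|-E\sup_{w\in T}\langle g_p,w\rangle,\qquad E\|GM\|_{\rm op}\le\sqrt m\,\|M\|_{\rm op}+\|M\|_F .$$
See Gordon (1988) and Halko, Martinsson and Tropp (2011, Proposition 10.1).

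**(F3)** For a class of sets $H$ of Vapnik–Chervonenkis (VC) dimension $d$, and the empirical measure $P_m$ of $m\ge d$ independent draws from $P$,
$$\Pr\Big[\sup_H\{P(H)-P_m(H)\}/\sqrt{P(H)}>x\Big]\le4(2em/d)^de^{-mx^2/4}.$$
See Boucheron, Bousquet and Lugosi (2005, Section 5).

**(F4)** For such a class, fixed points $z_j$ and independent random signs $\epsilon_j$,
$$E\sup_H\Big|\sum_j\epsilon_j\theta_jI(z_j\in H)\Big|\le C\sqrt d\,\|\theta\|,$$
with $C$ universal. For unit $\theta$, this is the entropy integral bound applied with the probability measure that gives $z_j$ mass $\theta_j^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

Halfspaces in $\mathbb R^n$ have VC dimension $n+1$.

### S1. Proofs of Proposition 1 and Lemmas 1–3

*Proposition 1.* Let $V=(Z_1-Z_2)^\top\theta/\sqrt2$, and let $m$ be its density given $\delta_1=1$ and $X_1<X_2$. Exchanging the two subjects and using proportional hazards gives $m(v)=e^{\sqrt2\sigma_0v}m(-v)$. The standardized difference of the fitted scores is $\rho V$ plus an independent $N(0,1-\rho^2)$ variable. Hence
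$$c(\rho)=\frac12+\int_0^\infty\Big\{\Phi\Big(\frac{\rho v}{\sqrt{1-\rho^2}}\Big)-\frac12\Big\}\{m(v)-m(-v)\}\,dv,$$
with limits taken at $\rho=\pm1$. This function has the stated properties. ∎

In the setting of Section 4, the conditional law of $V$ tends to $N(\sigma_0/\sqrt2,1)$ as $t_0\to0$. Thus $c(\rho)\to\Phi(\rho\sigma_0/\sqrt2)$, which is the limit quoted there.

*Lemma 1.* Every halfspace $\{z:u^\top z\ge(1-\varepsilon)\tau\}$ has probability $a=1-\Phi\{(1-\varepsilon)\tau\}$. The lower bound for the normal tail gives $|N|a\ge n(p/n)^\varepsilon=ne^{\varepsilon\tau^2/2}$ for large $n$.

Apply (F3) with $x=\sqrt a/2$. Except with probability $\exp\{O(n\tau^2)-|N|a/16\}\to0$, each such halfspace contains at least $|N|a/2\ge n\tau$ columns. This proves (i).

The convex hull of the vectors $\pm z_j$, $j\in N$, then has support function at least $(1-\varepsilon)\tau$ in every unit direction. It therefore contains the ball of that radius, which proves (ii). ∎

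*Lemma 2.* Projecting the columns of $Z$ onto $\mathbf 1^\perp$ gives an $(n-1)\times p$ standard Gaussian matrix $G$. Let
$$T=\{w:\|w\|=1,\ \|w_N\|_1\le(1-\varepsilon)\sqrt{k_n}\}.$$
For $w\in T$ and $g\sim N(0,I_p)$,
$$\langle g,w\rangle\le\|g_S\|+\tau\|w_N\|_1+\|\operatorname{soft}(g_N,\tau)\| .$$
With $\phi$ the normal density, $E\|\operatorname{soft}(g_N,\tau)\|^2\le4p\phi(\tau)/\tau^3=O(n/\tau^3)$. Therefore $E\sup_T\langle g,w\rangle\le(1-\varepsilon)\sqrt n+o(\sqrt n)$. By (F2) and (F1), $\min_T\|Gw\|>0$ with probability tending to one. ∎

*Lemma 3.* By (C2), with probability tending to one all subjects are at risk at the first failure. On this event, $D(r\|Z\beta)=0$ exactly when $Z(\beta-\tilde\beta)\in\operatorname{span}(\mathbf 1)$.

Take $\lambda=\sqrt\eta$ and $\beta^*\in\mathcal B$. Since $-\ell\ge0$, optimality gives
$$\sqrt\eta\,D(r\|Z\hat\beta)+\|\hat\beta\|_1\le-\ell(Z\beta^*)/\sqrt\eta+\|\beta^*\|_1 .$$
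For a fixed sample, the solutions thus stay bounded as $\eta\to\infty$, and all their limit points lie in $\mathcal B$. Choose $\eta_n$ so large that the probability of being on this event with some solution farther than $e_n$ from $\mathcal B$ is at most $1/n$. ∎

### S2. Proof of Theorem 1

*Part (a).* We may assume $\hat\beta\ne0$.

**Step 1: the fit is ordered like a linear statistic.** First-order optimality gives $x=Z^\top u\in\partial\Omega(\hat\beta)$, where $u=-\nabla L(Z\hat\beta)$. Here $u\neq0$, because $\Omega$ is minimized only at zero.

For every signed permutation $\Pi$, the subgradient inequality and $\Omega(\Pi\hat\beta)=\Omega(\hat\beta)$ give $\langle x,\Pi\hat\beta\rangle\le\langle x,\hat\beta\rangle$. Consequently
$$x_j\hat\beta_j\ge0,\qquad |\hat\beta_j|>|\hat\beta_l|\ \Rightarrow\ |x_j|\ge|x_l| . \tag{4}$$
We use nothing else about $L$ or $\Omega$. Since (4) is unchanged by positive rescaling, take $\|u\|=\|\hat\beta\|=1$.

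**Step 2: small fitted coefficients.** Define
$$V_n=\sup_{\|u\|=1,\ t\ge0}\Big|\sum_j\theta_j\operatorname{sign}(u^\top z_j)\,I(|u^\top z_j|>t)\Big| .$$
Each summand is odd in $z_j$, so inserting independent random signs does not change the law of $V_n$. Each summand is also $\theta_j$ times a difference of two halfspace indicators. By (F4), $V_n=O_P(\sqrt n)$.

Almost surely, any $n+1$ distinct columns with arbitrary signs are affinely independent. Hence at most $n$ of the numbers $|x_j|$ share any one value.

Let $J_y=\{j:|\hat\beta_j|>y\}$ for $y\ge0$. If $J_y$ is nonempty, put $t=\min_{J_y}|x_j|$. By (4), $J_y$ lies between $\{j:|x_j|>t\}$ and $\{j:|x_j|\ge t\}$, and the signs of $x_j$ and $\hat\beta_j$ agree on the smaller set. Applying Cauchy–Schwarz to the at most $n$ remaining indices gives
$$\Big|\sum_{j\in J_y}\theta_j\operatorname{sign}(\hat\beta_j)\Big|\le V_n+\sqrt n .$$

Put $y_0=(n\tau)^{-1/2}$ and $J=J_{y_0}$. We have
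$$\hat\beta_j=\operatorname{soft}(\hat\beta_j,y_0)+\int_0^{y_0}\operatorname{sign}(\hat\beta_j)I(j\in J_y)\,dy .$$
The first term defines a vector supported on $J$ with norm at most one. It follows that
$$|\rho(\hat\beta)|\le\|\theta_J\|+y_0(V_n+\sqrt n)=\|\theta_J\|+O_P(\tau^{-1/2}). \tag{5}$$

**Step 3: large fitted coefficients.** We have $|J|<n\tau$. By Lemma 1(i) with $S=\emptyset$, some index $l\notin J$ has $|x_l|\ge(1-\varepsilon)\tau$. By (4), the same inequality holds for every index in $J$.

Let $k=\lfloor k_n\rfloor$, $a=\theta_{(k)}^2\le1/k$ and $d_j=\min(\theta_j^2,a)$. Then
$$\|\theta_J\|^2\le\sum_j(\theta_j^2-a)_++\sum_{j\in J}d_j\le\mathcal E_n-ka+\frac{\|Z\operatorname{diag}(\sqrt{d_j})\|_{\rm op}^2}{(1-\varepsilon)^2\tau^2}.$$
By (F2) and (F1), the operator norm is at most $\sqrt{na}+2$, except with probability $2e^{-k/2}$. Since $ka\le1$, the last term is then at most
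$$\frac{(\sqrt{k_na}+2/\tau)^2}{(1-\varepsilon)^2}\le ka+\{(1-\varepsilon)^{-2}-1\}+o(1).$$
All the events used depend only on $Z$ and $\theta$. As $\varepsilon$ is arbitrary, (5) proves part (a).

*Part (b).* Fix $\varepsilon\in(0,1)$, and let $S$ index the $\lfloor(1-\varepsilon)k_n\rfloor$ largest effects. Apply Lemma 2 with $\varepsilon/3$. With probability tending to one, every $w\ne0$ with $Zw\in\operatorname{span}(\mathbf 1)$ satisfies
$$\|w_S\|_1\le\sqrt{(1-\varepsilon)k_n}\,\|w\|<\|w_N\|_1 .$$
Thus $\|\tilde\beta+w\|_1>\|\tilde\beta\|_1$, and $\mathcal B=\{\tilde\beta\}$.

Lemma 3 with $e_n=\|\tilde\beta\|/n$ gives $\rho(\hat\beta)=\|\theta_S\|+o_P(1)$. Also $\mathcal E_n\ge\|\theta_S\|^2\ge(|S|/k)\mathcal E_n$. Letting $\varepsilon=\varepsilon_n$ tend to zero sufficiently slowly completes the proof. ∎

### S3. Proof of Theorem 2

For $t>0$, define
$$h=\operatorname{soft}(\theta,t/\sqrt s),\qquad v=\sqrt s\,(\theta-h)/t .$$
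Then $\|v\|_\infty\le1$, $\langle v,h\rangle=\|h\|_1$ and $\|v\|^2/s\to E\min(U^2/t^2,1)$.

*Part (a).* Fix $t<t_\kappa$, so that $\|v\|/\sqrt{k_n}\to1+3d$ for some $d>0$. In this part we regard $\theta$, $h$ and $v$ as vectors in $\mathbb R^S$.

**Step 1: minimize over the null coefficients.** Let $g=Z\theta$, and let $\mathcal F$ be generated by $g$, $Z_N$, $r$ and the outcomes. For each tuning pair, put
$$F(y)=\min_\gamma\{\lambda^{-1}L_\eta(y+Z_N\gamma)+\|\gamma\|_1\},$$
and subtract a constant so that $F(0)=0$. The function $F$ is convex and $\mathcal F$-measurable, and $\hat b=\hat\beta_S$ minimizes $F(Z_Sb)+\|b\|_1$. On the event of Lemma 1(ii), every such $F$ is Lipschitz with constant $1/\{(1-\varepsilon)\tau\}$.

Write $b=\langle\theta,b\rangle\theta+b_\perp$. Given $\mathcal F$, the vector $Z_Sb$ has law $N(\langle\theta,b\rangle g,\|b_\perp\|^2I_n)$. Therefore
$$\Psi(b)=E\{F(Z_Sb)\mid\mathcal F\}$$
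depends only on $\langle\theta,b\rangle$ and $\|b_\perp\|$. Jensen's inequality gives $\Psi(b)\ge\Psi(\langle\theta,b\rangle\theta)$.

Since $\|g\|^2/n\to1$, we can choose $\varepsilon<1/2$ so that, with probability tending to one, every $\Psi$ is Lipschitz with constant $K=(1+d)\sqrt{k_n}$.

**Step 2: uniform approximation.** We claim that
$$\max_{\mathcal T_n}\ \sup_{b\ne0}\ |F(Z_Sb)-\Psi(b)|/\|b\|=o_P(\sqrt{k_n}). \tag{6}$$
Fix $\omega\in(0,1)$ and a unit vector $b$, and condition on $\mathcal F$. By convexity, $x\mapsto F(xZ_Sb)/x$ is nondecreasing. It extends continuously to $[0,\infty]$. Its mean $\Psi(xb)/x$ is also continuous and nondecreasing, and takes values in $[-K,K]$.

Choose $O(1/\omega)$ points in $[0,\infty]$, including both endpoints, so that the mean increases by at most $\omega\sqrt{k_n}$ between consecutive points. At each point, the ratio is a $(2/\tau)$-Lipschitz function of a standard Gaussian vector. By (F1), it deviates from its mean by more than $\omega\sqrt{k_n}$ with probability at most $2e^{-\omega^2n/8}$. If there is no such deviation, monotonicity bounds the error by $2\omega\sqrt{k_n}$ for all $x$.

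Take a union bound over $\mathcal T_n$ and an $\omega$-net of the unit sphere of $\mathbb R^S$. The net needs at most $(3/\omega)^s=e^{o(n)}$ points. Finally, $\|Z_S\|_{\rm op}\le2\sqrt n$ with probability tending to one, so passing from the net to the sphere adds $O(\omega\sqrt{k_n})$. This proves (6).

**Step 3: comparison with a multiple of $h$.** Suppose $|\rho(\hat b)|>\rho(h)$. Replacing $(\theta,h,v)$ by their negatives if necessary, assume $\langle\theta,\hat b\rangle>0$. We construct $b^\circ=c_1h+c_2v$, with $c_1,c_2\ge0$, such that
$$\langle\theta,b^\circ\rangle=\langle\theta,\hat b\rangle,\quad\|b^\circ\|\le\|\hat b\|,\quad\Psi(b^\circ)\le\Psi(\hat b),\quad\langle v,b^\circ\rangle\le\langle v,\hat b\rangle. \tag{7}$$

If $h=0$, then $v$ is a positive multiple of $\theta$. We take $b^\circ=\langle\theta,\hat b\rangle\theta$ and $c_1=0$.

If $h\ne0$, then $\hat b$ makes a smaller angle with $\theta$ than $h$ does. Take $b^\circ$ in the cone generated by $\theta$ and $h$, with the same length and the same angle to $\theta$ as $\hat b$. It has the required form because $\theta=h+tv/\sqrt s$. The first three relations in (7) hold with equality. Cauchy–Schwarz for the components orthogonal to $\theta$ gives $\langle h,\hat b\rangle\le\langle h,b^\circ\rangle$, which yields the fourth.

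Using (7), $\|v\|_\infty\le1$ and the Lipschitz bound, we obtain
$$\Psi(\hat b)+\|\hat b\|_1\ge\Psi(b^\circ)+\langle v,b^\circ\rangle\ge\Psi(c_1h)+\|c_1h\|_1+c_2\|v\|(\|v\|-K).$$
Also $\|c_1h\|\le\|b^\circ\|\le\|\hat b\|$, because $\langle v,h\rangle\ge0$.

Now compare $\hat b$ with $c_1h$ in the problem that $\hat b$ minimizes, and apply (6). Since $\|v\|-K\ge d\sqrt{k_n}$ for large $n$, we get $c_2\|v\|=o_P(1)\|\hat b\|$. Hence
$$\langle\theta,\hat b\rangle\le\|c_1h\|\rho(h)+c_2\|v\|\le\{\rho(h)+o_P(1)\}\|\hat b\| .$$
In all cases, therefore, $|\rho(\hat\beta)|\le|\rho(\hat b)|\le\rho(h)+o_P(1)$ uniformly over the grid.

**Step 4: the limit.** Under (C4) the second moments converge, so the empirical laws of $s\theta_j^2$ are uniformly integrable.

If $P(U>t_\kappa)>0$, then $\rho(h)^2\to[E\{U(U-t)_+\}]^2/E(U-t)_+^2$, and we let $t\uparrow t_\kappa$.

Otherwise, choose $t$ strictly between $\operatorname{ess\,sup}U$ and $t_\kappa$. Then $\rho(h)^2\le\sum_j\theta_j^2I(\sqrt s|\theta_j|>t)\to0$.

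*Part (b).* If $R^2_{\rm true}=0$, part (a) suffices. Otherwise take $t=t_\kappa$, so that $\|v\|\sim\sqrt{k_n}$ and $\|h\|$ has a positive limit. By Lemma 3 and scaling, it is enough to show that $\|\beta^*-h\|=o_P(1)$ uniformly over the minimizers $\beta^*$ of $\|\beta\|_1$ subject to $Z(\beta-\theta)\in\operatorname{span}(\mathbf 1)$.

By Lemma 1(ii), $Z(\theta-h)=Z_N\gamma$ for some $\gamma$ with
$$\|\gamma\|_1\le\{1+o_P(1)\}\sqrt{k_n}\,\|\theta-h\|=\{1+o_P(1)\}\langle v,\theta-h\rangle .$$
The vector equal to $h$ on $S$ and $\gamma$ on $N$ is feasible. Thus $\|\beta^*\|_1\le\langle v,\theta\rangle+o_P(\sqrt s)$.

With $w=\beta^*-\theta$, Lemma 2 gives $\|\beta^*\|_1\ge\|\beta^*_S\|_1+\{1-o_P(1)\}\|v\|\|w\|$. These two bounds imply $\|w\|\le1+o_P(1)$ and
$$\{\|\beta_S^*\|_1-\langle v,\beta^*\rangle\}+\{\|v\|\|w\|+\langle v,w\rangle\}\le o_P(\sqrt s). \tag{8}$$
Both terms on the left are nonnegative, so each is $o_P(\sqrt s)$.

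The second term shows that $w+\|w\|v/\|v\|$ has norm $o_P(1)$. Hence $\beta^*=\theta-xv/\sqrt s+o_P(1)$ in norm, for a scalar $x\ge0$.

The first term in (8) is a $2\sqrt s$-Lipschitz function of $\beta^*$, and it is a sum of nonnegative coordinate terms. Where $|v_j|<1$ we have $\theta_j=tv_j/\sqrt s$. Evaluating that term at $\theta-xv/\sqrt s$ therefore yields
$$|t-x|\ \frac1s\sum_{j\in S}|v_j|(1-|v_j|)=o_P(1).$$
The average has a positive limit, because $\kappa<1$ implies $P(0<U<t_\kappa)>0$. Thus $x\to t$, and $\|\beta^*-h\|=o_P(1)$.

*Part (c).* Cauchy–Schwarz gives $R^2_{\rm true}\le E\{U^2I(U>t_\kappa)\}$. The equation defining $t_\kappa$ gives $P(U>t_\kappa)<\kappa$. Since $U>0$, this expectation is strictly smaller than $R^2_{\max}$. ∎

### S4. Proof of Theorem 3

*Part (a).* Given $\zeta$, exchangeability and $\langle\theta,\zeta\rangle=0$ show that
$$E(\theta\theta^\top\mid\zeta)=(I_A-\zeta\zeta^\top/s)/(s-1),$$
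where $I_A$ is the coordinate projection onto $A$. The largest eigenvalue of this matrix is $1/(s-1)$.

*Part (b).* We use the second-moment method, as in the impossibility results of Banks et al. (2018) and Reeves, Xu and Zadik (2019).

Let $m(o\mid g)$ be the density of one outcome $o=(X,\delta)$ given $Z_i^\top\theta=g$, and let $m(o)$ be its marginal density. Let $Q$ be the law under which the outcomes have density $m(o)$ and are independent of $Z$. The likelihood ratio is $\mathcal L_\theta=\prod_im(o_i\mid Z_i^\top\theta)/m(o_i)$.

Expanding each factor in Hermite polynomials gives $E_Q(\mathcal L_\theta\mathcal L_{\theta'})=\Gamma(\langle\theta,\theta'\rangle)^n$. Here $\Gamma$ is a power series with nonnegative coefficients and $\Gamma(0)=1$. Hence $0\le\Gamma(x)\le1+\chi|x|$ on $[-1,1]$, where $\chi=\Gamma(1)-1$.

With $Y=e^{\sigma_0g}$ and $g\sim N(0,1)$,
$$\Gamma(1)=\int_0^{t_0}\frac{E(Y^2e^{-2tY})}{E(Ye^{-tY})}\,dt+\frac{Ee^{-2t_0Y}}{Ee^{-t_0Y}} .$$
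The last ratio is at most one. The integrand is at most $E(Y^2e^{-tY})/E(Ye^{-tY})$, a tilted mean of $Y$ that decreases in $t$. Thus $\chi\le t_0EY^2/EY=t_0e^{3\sigma_0^2/2}$.

For any estimator based on the internal data, and an independent copy $\theta'$ of $\theta$,
$$E\rho^2\le E_Q\|E_\theta(\mathcal L_\theta\theta\theta^\top)\|_F\le\big[E\{\langle\theta,\theta'\rangle^2\,\Gamma(\langle\theta,\theta'\rangle)^n\}\big]^{1/2}.$$
The two supports share exactly $l$ indices with probability at most $(s^2/p)^l$. In that case $|\langle\theta,\theta'\rangle|\le l(1-q)/(qs)$.

Since $n/s\sim2\kappa\log p$, the left inequality of (3) gives $n\chi(1-q)/(qs)\le(1-d)\log p$ for some $d>0$ and all large $n$. Therefore
$$(E\rho^2)^2\le\sum_{l\ge1}(s^2p^{-d})^l\to0 .$$

*Part (c).* Condition on $(A,B,\zeta)$. Put $g=Z\theta$, $\xi=Z\zeta/\sqrt s$ and $\omega=n^{-1/4}$. Then $r=\sigma_1\xi$, and $\xi$ is independent of $g$ and the outcomes.

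**Step 1: the gradient at zero.** Write
$$L_\eta(f)=L_\eta(0)-\langle y,f\rangle+(1+\eta)\psi(f),$$
where
$$\psi(f)=\sum_{i:\delta_i=1}\Big\{\log\Big(|R_i|^{-1}\sum_{l\in R_i}e^{f_l}\Big)-|R_i|^{-1}\sum_{l\in R_i}f_l\Big\}.$$
With $\hat\Lambda$ the Nelson–Aalen estimator, the linear coefficient is
$$y_l=\delta_l-(1+\eta)\hat\Lambda(X_l)+\eta\sum_{i:\ \delta_i=1,\ l\in R_i}w_{il}(r).$$
In particular, $\lambda_{\max}=\|Z^\top y\|_\infty$.

Let $\Lambda(t)=-\log P(T>t)$, $W=\Lambda(X)$ and $\pi=E\delta=EW$. Uniformly on $[0,t_0]$, $\hat\Lambda$ converges to $\Lambda$, and the risk-set average of $e^{r_l}$ converges to $e^{\sigma_1^2/2}$. Hence $\|y-y^\circ\|=o_P(\sqrt n)$, where
$$y_l^\circ=\delta_l-W_l+\eta W_l(e^{\sigma_1\xi_l-\sigma_1^2/2}-1).$$
The law of large numbers gives, in probability,
$$\frac{\langle\xi,y\rangle}n\to\eta\pi\sigma_1,\qquad\frac{\langle g,y\rangle}n\to\mu,\qquad\frac{\|y\|^2}n\to\nu^2,$$
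where $\mu=E\{g_1(\delta_1-W_1)\}$ and $\nu^2=E(\delta-W)^2+\eta^2(e^{\sigma_1^2}-1)EW^2$.

We have $\mu>0$. Indeed, $\delta_1-W_1$ is a nonconstant, nonincreasing function of $T_1$, and $T_1$ is strictly stochastically decreasing in $g_1$.

Moreover, $W\le\Lambda(t_0)\le t_0e^{\sigma_0^2/2}$ and $\pi=1-e^{-\Lambda(t_0)}$. Hence
$$\pi^2/EW^2\ge\pi/\Lambda(t_0)\ge1-t_0e^{\sigma_0^2/2}/2 .$$
By the right inequality of (3), every sufficiently large $\eta$ satisfies
$$\nu/\sqrt\kappa<\eta\pi\sigma_1,\qquad\mu\sqrt{q/(1-q)}<\eta\pi\sigma_1. \tag{9}$$
Fix such an $\eta$.

**Step 2: the variants in $B$ lead.** Decompose $z_j=\theta_jg+\zeta_j\xi/\sqrt s+G_j$. Each $G_j$ is centered Gaussian, has covariance at most $I_n$, and is independent of $g$, $\xi$ and the outcomes. Gaussian maximal bounds give three conclusions.

- For $j\in B$, the numbers $\sqrt s\,\zeta_jz_j^\top y/n$ tend to $\eta\pi\sigma_1+\mu\sqrt{(1-q)/q}$. They differ from one another by $O_P\{(s\log s/n)^{1/2}\}=o_P(\omega)$.
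- For $j\in A\setminus B$, they tend uniformly to $\eta\pi\sigma_1-\mu\sqrt{q/(1-q)}$.
- For $j\notin A$, we have $\max_j\sqrt s\,|z_j^\top y|/n\le\nu/\sqrt\kappa+o_P(1)$, because $2\log p\sim n/(\kappa s)$.

Thus, by (9), with probability tending to one $\lambda_{\max}$ is attained in $B$ and
$$\max_{j\notin B}|z_j^\top y|\le\eta\pi\sigma_1n/\sqrt s<\lambda. \tag{10}$$

Let $\mathcal G$ be generated by $Z_B$, $g$, $\xi$ and the outcomes. For $j\notin B$, the vector $G_j$ is independent of $\mathcal G$. This is because $\operatorname{span}(\theta,\zeta)$ is spanned by the restrictions of $\zeta$ to $B$ and to $A\setminus B$.

Consequently, (10) remains true when $y$ is replaced by any $\mathcal G$-measurable $\hat y$ with $\|\hat y-y\|=o_P(\sqrt n)$. From now on we compute $\lambda_{\max}$ over $B$ alone, which makes it $\mathcal G$-measurable.

**Step 3: the problem restricted to $B$.** Let $u=\zeta_B/\sqrt{qs}$ and $\alpha=\omega\lambda_{\max}\sqrt{qs}/n$. Then $\alpha/\omega$ has a positive limit, and Step 2 gives, in norm,
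$$Z_B^\top y-\lambda\zeta_B=n\alpha\{u+o_P(1)\}.$$

The matrix $M=\nabla^2\psi(0)$ depends only on the outcomes. It satisfies $0\preceq M\preceq\hat\Lambda(t_0)I$ and $\operatorname{tr}M/n\to\pi$. The Gaussian matrix $Z_B(I-uu^\top)$ is independent of $(Z_Bu,M)$. Computing conditional variances gives
$$\|n^{-1}Z_B^\top MZ_B-H\|_F=O_P(s/\sqrt n)=o_P(1),$$
where
$$H=d_nuu^\top+\frac{\operatorname{tr}M}n(I-uu^\top),\qquad d_n=n^{-1}(Z_Bu)^\top MZ_Bu .$$

Clearly $d_n=O_P(1)$. It is also bounded away from zero in probability. To see this, note that $nd_n$ is the sum over failures of the risk-set variances of $Z_Bu$. Each risk set contains all censored subjects. They form a positive limiting fraction of the sample, and $Z_Bu$ has positive limiting variance among them.

Put $b=\alpha x/(1+\eta)$. The rows of $Z_B$ have maximal norm $O_P(\sqrt s)$. Uniformly for bounded $x$, we therefore have $\|Z_Bb\|_\infty=O_P(\omega\sqrt s)=o_P(1)$.

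The weights $w_{il}(f)$ lie within factors $e^{\pm2\|f\|_\infty}$ of the uniform weights, so the corresponding variances obey the same bounds. Taylor's formula now gives $\psi(Z_Bb)=\{1+o_P(1)\}b^\top Z_B^\top MZ_Bb/2$.

Subtract $L_\eta(0)$ from the restricted objective and multiply by $(1+\eta)/(n\alpha^2)$. Uniformly for bounded $x$, the result is
$$\tfrac12x^\top Hx-\langle u,x\rangle+\frac{\lambda}{n\alpha}\{\|x\|_1-\langle\zeta_B,x\rangle\}+o_P(1).$$
The third term is nonnegative and vanishes at $x=u/d_n$, which minimizes the first two terms. The eigenvalues of $H$ are bounded away from zero in probability. By convexity, every restricted minimizer satisfies $\hat x=u/d_n+o_P(1)$. Hence
$$\rho(\hat b)\to\langle u,\theta_B\rangle=\sqrt{1-q}.$$

**Step 4: no other variant enters.** We complete the primal–dual witness construction (Wainwright, 2009). Take a $\mathcal G$-measurable restricted minimizer $\hat b$, and put $\hat y=y-(1+\eta)\nabla\psi(Z_B\hat b)$. The bound on the weights gives
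$$\|\nabla\psi(Z_B\hat b)\|_\infty\le\hat\Lambda(t_0)\big(e^{2\|Z_B\hat b\|_\infty}-1\big)=o_P(1).$$
Thus (10) holds for $\hat y$.

By convexity, the objective in (1) at any $\beta$ exceeds its value at $\hat b$, extended by zeros, by at least
$$\sum_{j\notin B}(\lambda-|z_j^\top\hat y|)\,|\beta_j| .$$
With probability tending to one, every solution of (1) is therefore supported on $B$, and Step 3 applies to it. ∎
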